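# Approximate Decomposition of Precedence-Constrained Single-Machine Scheduling Problems with General Minsum Objectives

Claude

*Autonomous unpublished manuscript*

We consider the problem of scheduling $n$ precedence-constrained jobs on a single machine so as to minimize $\sum f_j(C_j)$, where the $f_j$ are arbitrary nonnegative nondecreasing functions. Release dates are allowed if preemption is. We give a decomposition method with approximation ratio $O(\log^2 n)$ in polynomial time for series-parallel orders and for precedence graphs of bounded treewidth. It achieves $O(\log^2 n/\log\log n)$ in quasi-polynomial time for precedence graphs that exclude a fixed minor, and $O(n^{1/3}\log^3 n)$ in polynomial time for arbitrary precedence constraints. The exponent 2 in the first two results is best possible unless NP has quasi-polynomial Las Vegas algorithms. With data encoded in binary, this holds already for in-forests, both for total weighted tardiness and for total weighted completion time subject to deadlines.

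*Mathematics Subject Classification:* 90B35, 68W25.
*Keywords & Phrases:* single-machine scheduling, precedence constraints, minsum objectives, weighted tardiness, decomposition, approximation.

## 1. Introduction

Decomposition is a principal tool for minimizing total weighted completion time subject to precedence constraints. Sidney (1975) partitioned the jobs into blocks that can be sequenced separately. Van de Velde (1990) obtained blocks from the Lagrangian dual and proposed this as the start of a general theory for minsum objectives. He named deadlines and weighted tardiness as the next applications, and observed that the success of the method would depend on the constraints being relaxed. This raises the question of what any method can guarantee when precedence constraints and due dates occur together.

Most of the known results fall into two classes. The first admits precedence constraints but restricts the objective. For $\sum w_jC_j$, series-parallel orders (Lawler, 1978) and two-dimensional orders (Ambühl and Mastrolilli, 2009) can be handled exactly in polynomial time, and Sidney's decomposition gives ratio 2 in general (see Margot, Queyranne and Wang, 2003). Schulz and Verschae (2016) obtain ratio $2+\varepsilon$ for concave $f_j$. These results do not cover due dates.

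The second class admits arbitrary cost functions but no precedence constraints. Cheung et al. (2017) obtain ratio $4+\varepsilon$, and Bansal and Pruhs (2014) treat release dates and preemption.

Little is known about the combination. The closest result is due to Efsandiari et al. (2015), who give an $O(\log k)$-approximation for the weighted number of late jobs when there are $k$ distinct due dates and the precedence graph consists of chains. Beyond chains, the only general polynomial-time guarantee we know of, even for forests, is the ratio $n$ obtained by minimizing the maximum cost (Baker et al., 1983).

This paper determines the approximability of the combined problem, up to a factor $\log^{\varepsilon}n$, for forests, series-parallel orders and bounded treewidth. If quasi-polynomial time is allowed, it does the same for two-dimensional orders and excluded minors. Treewidth and minors refer to the undirected graph underlying the precedence graph $G$. Running times omit a factor polynomial in the input length.

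**THEOREM 1.** *For nonnegative nondecreasing cost functions, the problems $1|prec|\sum f_j$ and $1|r_j,pmtn,prec|\sum f_j$ have deterministic approximation algorithms with*

*(a) ratio $O(\omega\log^2 n)$ and running time $n^{O(\omega)}$, if $G$ has treewidth at most $\omega$, where $\omega\ge1$;*

*(b) ratio $O(\log^2 n/\log\log n)$ and running time $n^{O(\kappa^4\log^6 n)}$, if $G$ has no $K_\kappa$ minor;*

*(c) ratio $O(n^{1/3}\log^3 n)$ and polynomial running time, for arbitrary $G$.*

*Part (a) also applies to series-parallel orders, with $\omega=2$, and part (b) to two-dimensional orders, with $\kappa=5$.*

**THEOREM 2.** *Consider any of the objectives $\sum w_jT_j$, $\sum w_jU_j$, and $\sum w_jC_j$ subject to deadlines, with nonnegative weights, binary data, and no release dates. Fix $\varepsilon>0$.*

*(a) For chains, it is NP-hard to achieve ratio $c_0\log n$, for some constant $c_0>0$.*

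*(b) For in-forests, no quasi-polynomial algorithm achieves ratio $\log^{2-\varepsilon}n$, unless NP has quasi-polynomial Las Vegas algorithms.*

*(c) For arbitrary precedence constraints, it is NP-hard to achieve ratio $2^{\log^{1-\varepsilon}n}$.*

Our method replaces a sequence of blocks by a tree of blocks, from which a subtree has to be selected. We introduce these trees in Section 2. In Section 3, we show how such a tree yields a schedule, with a loss that does not depend on the processing times. Section 4 constructs the trees and completes the proof of Theorem 1. Theorem 2 is proved in Section 5, and open questions are given in Section 6.

## 2. Single-machine scheduling

Each job $j$ has a positive integral processing time $p_j$, a nonnegative integral release date $r_j$, and a nonnegative nondecreasing cost function $f_j$. At integral times, $f_j$ is integral or infinite and can be evaluated in polynomial time. Infinite values represent deadlines. We assume that the optimal value $OPT$ is finite.

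The precedence constraints are given by an acyclic directed graph $G$. We write $j\preceq k$ if $j=k$ or there is a path from $j$ to $k$. We allow $G$ to contain *dummy vertices*, which are not scheduled, have $f_j=0$, and only transmit precedence. From now on, $n\ge2$ counts all vertices. Logarithms are binary.

Dummy vertices account for the last sentence of Theorem 1. A series-parallel order is represented by a two-terminal series-parallel network of linear size, in which each job subdivides one arc. This network has treewidth at most 2. A two-dimensional order is represented by a planar grid of quadratic size, with arcs pointing up and to the right. Each job is placed at its ranks in the two defining linear orders.

We work with the preemptive problem. Without release dates, the schedules we construct are nonpreemptive, so the nonpreemptive problem is covered too. By raising release dates, we may assume that $r_j\le r_k$ for all jobs $j\preceq k$. The following fact is classical (cf. Horn, 1974).

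**PROPOSITION 1.** *Let $\tau_j\ge0$ be given for each job, with $\tau_j\le\tau_k$ whenever $j\preceq k$. There is a schedule with $C_j\le\tau_j$ for all jobs if and only if*

$$\sum\{p_j: r_j\ge r,\ \tau_j\le t\}\le\max\{t-r,0\}\quad\text{for all release dates } r \text{ and all } t\ge0. \tag{1}$$

PROOF. Necessity is clear. For sufficiency, list the jobs by nondecreasing $\tau_j$, breaking ties in accordance with $\preceq$. Always process the first released unfinished job on the list. This respects the precedence constraints.

For a job $k$, let $r$ be the earliest time such that the machine works throughout $[r,C_k)$ on $k$ or on jobs listed before $k$. Then $r$ is a release date, and the jobs processed in this interval are released at or after $r$. By (1), we have $0<C_k-r\le\max\{\tau_k-r,0\}$. □

Applying this list rule to the completion times of an optimal schedule, we see that these may be taken integral and at most $H=\max_j r_j+\sum_jp_j$.

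Fix a trial value $V>0$. Let $\mathcal T$ consist of $H$ and, for each job $j$ and each $l=0,\dots,n$, the largest integer $t\in[1,H]$ with $f_j(t)\le lV/(2n)$, if there is one. This set is found by binary search and has at most $2n^2$ elements. For $t\in\mathcal T$, let $t^-$ be the preceding element of $\mathcal T\cup\{0\}$.

A *cell* is a pair $(j,t)$, with $j$ a vertex and $t\in\mathcal T$, such that $\sum_{k\succeq j}f_k(t)\le V$. It stands for permission to complete $j$ as late as $t$. Let $\mathcal E$ be the set of cells. The cost of a cell is

$$c(j,t)=f_j(t)-f_j(t^-),$$

where the second term is omitted if $t^-=0$. For any vector $a$ indexed by cells, we write $a(X)=\sum_{e\in X}a_e$.

The cell $(j,t)$ *implies* each pair $(k,s)$ with $k\succeq j$, $s\in\mathcal T$ and $s\le t$. These pairs are cells as well. Let $\mathrm{cl}(S)$ be the set of cells implied by cells in $S$, and call $X$ *closed* if $\mathrm{cl}(X)=X$. Note that $c(\mathrm{cl}(e))\le V$ for every cell $e$.

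For a closed set $X$, let $\tau_j$ be the largest $t$ with $(j,t)\in X$, and put $X^j=\mathrm{cl}(j,\tau_j)$. If there is no such $t$, put $\tau_j=0$ and $X^j=\emptyset$. Then $X=\bigcup_jX^j$, and $\tau_j\le\tau_k$ whenever $j\preceq k$. Condition (1) becomes

$$\sum\{p_j:r_j\ge r,\ (j,t)\in X\}\ \ge\ \sum\{p_j:r_j\ge r\}-\max\{t^--r,0\} \tag{2}$$

for all release dates $r$ and all $t\in\mathcal T$. We abbreviate these constraints as $a_i(X)\ge b_i$, where $a_i\ge0$. A closed set that satisfies them is *feasible*. The number of cells and the number of constraints are both at most $N=2n^3$.

**PROPOSITION 2.** *A feasible set $X$ yields a schedule of cost at most $c(X)$. If $OPT\le V/2$, then there is a feasible set of cost at most $V$.*

PROOF. The first claim follows from Proposition 1, since the costs of the cells of job $j$ in $X$ add up to $f_j(\tau_j)$.

For the second, round each optimal completion time up to the nearest $\tau_j\in\mathcal T$. This preserves their order and raises the cost of each job by at most $V/(2n)$. Hence $\sum f_j(\tau_j)\le V$, each $(j,\tau_j)$ is a cell, and the closure of these cells is the required set. □

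There are two obstacles to solving this covering problem. First, the order on the cells is derived from the product of the precedence order with the time axis. The graph of this product may contain arbitrarily large complete minors even if $G$ is a star. Second, the coefficients of (2) may be exponential in $n$, so that the usual logarithmic loss of greedy covering is too large. The following notion allows us to treat the two separately.

**DEFINITION.** A *block tree* is a rooted tree in which each node $u$ carries a set $X_u\subseteq\mathcal E$. The set of the root is empty, and the set of any other node contains that of its parent. The *block* $B_u$ consists of the cells that $u$ adds to the set of its parent; the block of the root is empty. Node $u$ *serves* the cell $e$ if $\mathrm{cl}(e)\subseteq X_u$.

A *subtree* is a connected set $R$ of nodes that contains the root. Its cost is $\gamma(R)=\sum_{u\in R}c(B_u)$. The block tree has *stretch* $\alpha\ge1$ if, for each closed $X$ with $c(X)\le V$, some subtree of cost at most $\alpha V$ serves all cells of $X$. Its *height* $h$ is the largest number of nodes on a path from the root.

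The set $Y(R)$ of cells served by the nodes of a subtree $R$ is closed, and $c(Y(R))\le\gamma(R)$. A cell is paid for again in each branch in which it occurs, and the stretch bounds this waste. For example, if there are no precedence constraints, we may give the root one child with set $\mathrm{cl}(e)$ for each cell $e$. This tree has stretch 1 and height 2.

## 3. Approximation

Throughout this section, a block tree with stretch $\alpha$ and height $h$ is given. Polynomial time means time polynomial in the sizes of the tree and the data.

We first consider a subproblem in which covering constraints have been moved into the objective function. Given nonnegative rational vectors $q_i$ $(i\in I)$ indexed by cells, let

$$g(X)=\frac1{|I|}\sum_{i\in I}\min\{1,q_i(X)\}.$$

The rounding in the next proof is that of Garg, Konjevod and Ravi (2000); see also Konjevod, Ravi and Srinivasan (2002).

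**PROPOSITION 3.** *In polynomial time, we can either establish that $g(X)<1/4$ for every closed $X$ with $c(X)\le V$, or find a closed set $Y$ with*

$$16h\,g(Y)\ \ge\ 1+\frac{c(Y)}{\alpha V}. \tag{3}$$

PROOF. Introduce a variable $y_u\ge0$ for each node $u$, and variables $z_{ieu}\ge0$ that are fixed at zero unless $u$ serves $e$. Let $D(v)$ consist of $v$ and its descendants. We refer to the following linear program as problem (L): maximize

$$\frac1{|I|}\sum_{i,e,u}q_{ie}z_{ieu} \tag{L}$$

subject to

$$y_{\rm root}=1,\qquad y_u\le y_{{\rm parent}(u)},\qquad \sum_uc(B_u)y_u\le\alpha V,$$

$$\sum_{u\in D(v)}z_{ieu}\le y_v\quad\text{for all } i,e,v,\qquad \sum_{u\in D(v)}\sum_eq_{ie}z_{ieu}\le y_v\quad\text{for all } i,v. \tag{4}$$

Let $X$ be closed with $c(X)\le V$. Take for $y$ the incidence vector of a subtree of cost at most $\alpha V$ that serves $X$. For each $e\in X$, choose one node $u$ of this subtree that serves $e$, and put $z_{ieu}=1/\max\{1,q_i(X)\}$. This is a solution of value $g(X)$. If the optimum of (L) is below $1/4$, we therefore have the first outcome.

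Otherwise, take an optimal solution and discard the nodes with $y_u=0$. Mark each nonroot node $u$ independently with probability $y_u/y_{{\rm parent}(u)}$. Let $R$ be the largest subtree whose nonroot nodes are all marked. Then $u\in R$ with probability $y_u$, so $\mathbb E\,\gamma(R)\le\alpha V$. Two nodes $u,u'$ with lowest common ancestor $v$ both belong to $R$ with probability $y_uy_{u'}/y_v$.

Suppose that numbers $\zeta_u\ge0$ satisfy $\sum_{u\in D(v)}\zeta_u\le y_v$ for all $v$. Then

$$\mathbb E\Big(\sum_{u\in R}\frac{\zeta_u}{y_u}\Big)^2\le\sum_u\zeta_u\sum_{v:\,u\in D(v)}\frac1{y_v}\sum_{u'\in D(v)}\zeta_{u'}\le h\sum_u\zeta_u .$$

Put $\xi_{ie}=\sum_{u\in R}z_{ieu}/y_u$ and $\Xi_i=\sum_eq_{ie}\xi_{ie}$. By (4), we have $\mathbb E\,\xi_{ie}^2\le h\,\mathbb E\,\xi_{ie}$ and $\mathbb E\,\Xi_i^2\le h\,\mathbb E\,\Xi_i$.

Let $s=1/(2h)$. The quantity $2s\xi_{ie}-s^2\xi_{ie}^2$ is at most 1, and it vanishes unless $e\in Y(R)$. Also $2s\Xi_i-s^2\Xi_i^2\le1$. Consequently,

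$$\min\{1,q_i(Y(R))\}\ \ge\ \Gamma_i:=2s\Xi_i-s^2\Xi_i^2-s^2\sum_eq_{ie}\xi_{ie}^2 .$$

The moment bounds give $\mathbb E\,\Gamma_i\ge(2s-2s^2h)\,\mathbb E\,\Xi_i=s\,\mathbb E\,\Xi_i$. The average of the $\mathbb E\,\Xi_i$ is the optimum of (L). Hence

$$\mathbb E\Big[\frac{16h}{|I|}\sum_i\Gamma_i-\frac{\gamma(R)}{\alpha V}\Big]\ge2-1=1.$$

The expression in brackets is a linear combination of polynomially many products of the independent marking indicators. Its conditional expectations can therefore be computed exactly. We fix the marks one at a time without decreasing the expectation. For the resulting subtree, $Y=Y(R)$ satisfies (3). □

Repeated use of Proposition 3 might keep halving the deficit of a constraint without removing it. We prevent this by starting from a rounded fractional solution and measuring all progress against the initial deficits. If the subproblem then fails, it yields a separating inequality. This interplay of rounding and separation goes back to Carr et al. (2000).

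**COVERING ALGORITHM**

*Step 0.* Let $Q$ be the set of $x\in[0,1]^{\mathcal E}$ with $\sum_ec(e)x_e\le V$ and $x_e\le x_{e'}$ whenever $e$ implies $e'$.

*Step 1.* If $Q$ is empty, stop and reject $V$. Otherwise, let $\bar x$ be the point of $Q$ of minimum Euclidean norm. Put $U=U_0=\{e:\bar x_e\ge1/2\}$. For each constraint $i$ violated by $U_0$, put $\hat a_{ie}=a_{ie}/(b_i-a_i(U_0))$ for $e\notin U_0$, and $\hat a_{ie}=0$ for $e\in U_0$.

*Step 2.* Let $I$ be the set of constraints violated by $U$. If $I$ is empty, stop and return $U$. Otherwise, apply Proposition 3 with $q_{ie}=\hat a_{ie}$ for $e\notin U$ and $q_{ie}=0$ for $e\in U$. If a set $Y$ is found, add it to $U$ and repeat Step 2.

*Step 3.* Put $d_e=|I|^{-1}\sum_{i\in I}\hat a_{ie}$ for $e\in U$, and $d_e=0$ for $e\notin U$. Add the inequality $d^Tx\ge3/4$ to $Q$ and go to Step 1.

**PROPOSITION 4.** *The algorithm runs in polynomial time. It rejects $V$ only if no feasible set has cost at most $V$. If it does not reject $V$, it returns a feasible set of cost $O(\alpha h\log n)V$.*

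PROOF. The set $U_0$ is closed and costs at most $2V$. A set $U\supseteq U_0$ violates a constraint $i$ that is violated by $U_0$ precisely if $\hat a_i(U)<1$.

Consider one run of repetitions of Step 2, and let $\Phi=\sum_{i\in I}(2-\hat a_i(U))$. While $I$ is nonempty, we have $1<\Phi\le2|I|\le2N$. When $Y$ is added, the term for $i$ either decreases by $q_i(Y)$ or disappears. Thus $\Phi$ decreases by at least $|I|g(Y)\ge\Phi g(Y)/2$. The values $g(Y)$ in the run therefore add up to at most $1+2\ln(2N)$, where the first term accounts for the last addition. By (3), the run has $O(h\log n)$ additions, of total cost $O(\alpha h\log n)V$.

Next, suppose that Step 3 is reached, and let $X$ be feasible with $c(X)\le V$. For $i\in I$, we have $\hat a_i(X)\ge1$, and hence

$$\min\{1,q_i(X)\}\ge1-\hat a_i(X\cap U).$$

Averaging gives $1/4>g(X)\ge1-d(X)$. The incidence vector of $X$ therefore satisfies the new inequality. It never leaves $Q$, which proves the claim on rejection.

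Finally, we bound the number of inequalities. We have $\|d\|_2\le\|d\|_1<1$, and $d$ is supported on cells with $\bar x_e<1/2$. Thus $d^T\bar x<1/2$, and the next minimum norm point $x'$ satisfies $\|x'-\bar x\|_2>1/4$. The minimality of $\bar x$ gives $\bar x^T(x'-\bar x)\ge0$, so

$$\|x'\|_2^2\ge\|\bar x\|_2^2+\|x'-\bar x\|_2^2>\|\bar x\|_2^2+1/16.$$

Squared norms in $Q$ are at most $N$, so Step 1 is executed $O(N)$ times. Each inequality is determined by the data and the sets $U_0$ and $U$, and has polynomial encoding length. The minimum norm point is found in polynomial time by convex quadratic programming (Kozlov, Tarasov and Khachiyan, 1979). □

**COROLLARY 1.** *Suppose that a block tree with stretch $\alpha$ and height $h$ can be constructed for every $V$. Then a schedule of cost $O(\alpha h\log n)\,OPT$ can be found in time polynomial in the construction time and the input length.*

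PROOF. Try $V=1/2,1,2,4,\dots$ until a set is returned. If $OPT=0$, this happens at $V=1/2$, where all cells have cost zero by integrality. Otherwise, it happens at some $V<4\,OPT$, by Propositions 2 and 4. □

## 4. Primal decomposition

We now construct three block trees, one for each part of Theorem 1.

We begin with bounded treewidth. Chalermsook et al. (2017) unfold a dynamic program on such a graph into a tree in order to approximate group Steiner trees. In our setting, the state of a vertex is a point in time, and recording the states of logarithmically many vertices takes quasi-polynomial space. We record budgets instead of times. At a constant loss, the budgets can be made to vary so slowly that only polynomially many sequences occur.

**PROPOSITION 5.** *If $G$ has treewidth at most $\omega$, a block tree with stretch 5 and height $O(\omega\log n)$ can be constructed in time $n^{O(\omega)}$.*

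PROOF. Every induced subgraph of $G$ has a nonempty set of at most $\omega+1$ vertices whose removal leaves components of at most half its size. Find such a set for $G$ by enumeration and arrange it as a path. Below the last vertex of this path, attach the trees obtained recursively for the components.

This gives a rooted tree $F$ on the vertices of $G$, with at most $h_0=(\omega+1)(1+\log n)$ vertices on each path from the root. Every arc of $G$ joins a vertex to one of its ancestors in $F$. Hence each connected subgraph of $G$ contains a vertex that is an ancestor of all its other vertices.

Let $L=\lceil\log n\rceil$. Apart from the root, the block tree has a node $(j;\lambda_1,\dots,\lambda_l)$ for each vertex $j$ at level $l\ge1$ of $F$ and each integer sequence with

$$0\le\lambda_i\le L,\qquad\lambda_{i+1}\le\lambda_i+1.$$

Its parent is obtained by replacing $j$ by its parent in $F$ and deleting $\lambda_l$; if $l=1$, its parent is the root. If the parent carries the set $Y$, the node carries $Y\cup\mathrm{cl}(j,t)$, where $(j,t)$ is the cell with largest $t$ such that

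$$c(\mathrm{cl}(j,t)\setminus Y)\le2^{\lambda_l}V/n.$$

If there is no such cell, the node carries $Y$.

The numbers $\lambda_i-i$ form a nonincreasing sequence in $\{-l,\dots,L-1\}$, and there are at most $2^{L+2l}$ such sequences. The block tree thus has at most $1+n2^{L+2h_0}=n^{O(\omega)}$ nodes.

To bound the stretch, let $X$ be closed with $c(X)\le V$. Let $\Delta_j$ consist of the cells of $X^j$ that are not in $X^i$ for any proper ancestor $i$ of $j$ in $F$. We claim that the sets $\Delta_j$ are pairwise disjoint.

This is clear for a vertex and one of its ancestors. Suppose that neither of $i$ and $j$ is an ancestor of the other, and that $(k,s)\in X^i\cap X^j$. A path from $i$ to $k$ and a path from $j$ to $k$ form a connected subgraph. It contains a vertex $v$ that is a proper ancestor of both $i$ and $j$. Say that $v$ is on the first path. Then $i\preceq v\preceq k$, so $\tau_v\ge\tau_i\ge s$ and $(k,s)\in X^v$. This cell is therefore in neither $\Delta_i$ nor $\Delta_j$. The claim follows, and with it $\sum_jc(\Delta_j)\le V$.

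Now define

$$\mu_j=\max_k\,2^{-\mathrm{dist}_F(j,k)}c(\Delta_k),$$

where $k$ ranges over $j$ and its descendants. Then $\mu_j\le V$. Summing a geometric series for each $k$ gives $\sum_j\mu_j\le2V$. Moreover, $\mu_k\le2\mu_j$ if $k$ is a child of $j$.

Let $\lambda(j)$ be the least nonnegative integer with $2^{\lambda(j)}V/n\ge\mu_j$. Along each path from the root of $F$, these labels form an admissible sequence. They therefore select a subtree of the block tree with one node for each vertex $j$. Its cost is at most $\sum_j(V/n+2\mu_j)\le5V$.

By induction from the root, the node selected for $j$ contains $X^j$. Indeed, the set $Y$ of its parent contains $X^i$ for every proper ancestor $i$ of $j$. Thus $c(X^j\setminus Y)\le c(\Delta_j)\le\mu_j$, and if $\tau_j>0$, the node chooses some $t\ge\tau_j$. The subtree serves all of $X$. □

We next consider graphs without a $K_\kappa$ minor. We shall show that, once the closures of a few cells have been paid for, what remains can be split into parts that share little cost. We need the following form of the approximate max-flow min-cut theorem for product demands and vertex capacities (Leighton and Rao, 1999; Feige, Hajiaghayi and Lee, 2008).

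**FLOW THEOREM.** *Let $\pi$ be a positive probability distribution on the vertices of a graph with at most $N$ vertices, and let $0<\eta<1$. Suppose that*

$$\pi(Z_0)\ge\eta\,\pi(Z_0\cup Z_1)\,\pi(Z_0\cup Z_2) \tag{5}$$

*for each partition $(Z_0,Z_1,Z_2)$ of the vertices with no edge between $Z_1$ and $Z_2$. Then there is, for each pair of vertices, a distribution on the paths joining them, with the following property. If the ends are drawn independently from $\pi$, the resulting random path visits each vertex $v$ with probability at most $\theta\pi(v)$. Here $\theta=c_1\eta^{-1}\log N$ for an absolute constant $c_1$.*

We fix $\epsilon=1/\log(2N)$, $\eta=\epsilon/2$, and $\delta=1/(3\kappa^4\theta^2)$, so that $1/\delta=O(\kappa^4\log^4n)$. Let $c^+(e)=c(e)+V/N$. The *mass* of a set of cells $S$ relative to a closed set $Y$ is

$$M(S,Y)=c^+(\mathrm{cl}(S)\setminus Y).$$

The use of random flow paths to find a forbidden configuration follows Biswal, Lee and Rao (2010) and Matoušek (2014). The double subdivision below is used in a similar way by Korhonen and Lokshtanov (2024). The observation specific to scheduling is that, when two precedence paths meet, the one that carries the later time implies the end of the other.

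**PROPOSITION 6.** *Suppose that $G$ has no $K_\kappa$ minor, that $M=M(S,Y)>0$, and that $M(\{e\},Y)\le\delta M$ for each $e\in S$. Then $S$ can be partitioned into nonempty sets $S_1,S_2$ with*

$$M(S_1,Y)^{1+\epsilon}+M(S_2,Y)^{1+\epsilon}\le M^{1+\epsilon}.$$

PROOF. Form a graph on $Z=\mathrm{cl}(S)\setminus Y$ by making $\mathrm{cl}(e)\setminus Y$ a clique for each $e\in S$. Let $\pi=c^+/M$.

Suppose first that some partition violates (5). Write $x=\pi(Z_0\cup Z_1)$ and $y=\pi(Z_0\cup Z_2)$, where $x\le y$. Then $\pi(Z_0)<\eta x$. Hence $Z_1$ and $Z_2$ are nonempty, and $1\ge y+(1-\eta)x$. By convexity,

$$1\ge y^{1+\epsilon}+(1+\epsilon)(1-\eta)xy^\epsilon\ge y^{1+\epsilon}+x^{1+\epsilon}.$$

Let $S_1$ consist of the cells of $S$ whose cliques meet $Z_1$, and let $S_2=S\setminus S_1$. Both are nonempty. The cliques of $S_i$ lie in $Z_0\cup Z_i$, so this partition is as required.

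Suppose now that (5) always holds. We derive a contradiction by finding a $K_\kappa$ minor in $G$. Let $K'$ be obtained from $K_\kappa$ by subdividing each edge twice. Map the vertices of $K'$ to independent samples from $\pi$. Map each edge of $K'$, independently given its ends, to a random path as in the Flow Theorem.

Consider one such path $P$. For each edge of $P$, choose by a fixed rule a *witness* in $S$ that implies both its ends. If $P$ is a single cell, choose one witness that implies it. For each witness $(j,t)$ and each cell $(k,s)$ for which it was chosen, take a directed path in $G$ from $j$ to $k$. The union of these paths is the *trace* of $P$. It is a connected subgraph of $G$ that contains the first coordinates of both ends of $P$. The number of witnesses is at most the number of cells on $P$, whose expectation is at most $\theta$.

Suppose that the traces of two paths $P$ and $P'$ share a vertex $v$. Then $v$ lies between a witness $(j,t)$ and a cell $(k,s)$ of $P$, and between a witness $(j',t')$ and a cell $(k',s')$ of $P'$. By symmetry, assume that $t\ge t'$. We have

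$$j\preceq v\preceq k'\quad\text{and}\quad t\ge t'\ge s'.$$

Thus a witness of one of the two paths implies a cell on the other.

If $P$ and $P'$ correspond to edges of $K'$ without a common end, they are independent. The cells of $Z$ implied by one witness have $\pi$-measure at most $\delta$. An independent path visits one of them with probability at most $\theta\delta$. The two traces therefore meet with probability at most $2\theta^2\delta$.

The graph $K'$ has fewer than $9\kappa^4/8$ pairs of edges, and $(9\kappa^4/8)\cdot2\theta^2\delta<1$. Hence there is an outcome in which any two edges without a common end have disjoint traces.

For each original vertex $a$ of $K_\kappa$, let $G_a$ be the union of the traces of the edges of $K'$ at $a$. These subgraphs are connected and pairwise disjoint. The trace of the middle edge between $a$ and $b$ meets $G_a$ and $G_b$. It avoids all other such subgraphs and the traces of all other middle edges. This gives a $K_\kappa$ minor. □

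The factor $\log\log n$ in the next result comes from making many splits at each level, as in Grandoni, Laekhanukit and Li (2019).

**PROPOSITION 7.** *If $G$ has no $K_\kappa$ minor, a block tree with stretch 4 and height $O(\log n/\log\log n)$ can be constructed in time $n^{O(\kappa^4\log^6n)}$.*

PROOF. Let $\beta=\lceil\log N\rceil$ and $L=1+\lceil\log_\beta(2N)\rceil$. The nodes are all sequences of at most $L$ sets, each consisting of at most $\beta/\delta$ cells. The parent of a sequence is obtained by deleting its last set. The set $X_u$ is the closure of all cells in the sequence $u$. The bounds on the height and the construction time follow.

Let $\varphi(M)=M(MN/V)^\epsilon$. Every positive mass is at least $V/N$. For masses $M'\le M$, we therefore have

$$\varphi(M)-\varphi(M')\ge M-M'. \tag{6}$$

We prove the following claim by downward induction on $l$. *If $u$ is a sequence of length $l$ and $M=M(S,X_u)\le2V/\beta^l$, then the path from the root to $u$ can be extended to a subtree that serves $S$, at an extra cost of at most $\varphi(M)$.*

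If $M=0$, then $u$ itself serves $S$. This covers the case $l=L$, since $2V/\beta^L<V/N$.

Otherwise, start with $Y=X_u$. As long as some $e\in S$ has $M(\{e\},Y)>\delta M/\beta$, add $\mathrm{cl}(e)$ to $Y$. This happens fewer than $\beta/\delta$ times, so the final $Y$ is the set of a child $v$ of $u$. With $M'=M(S,Y)$, we have $c(B_v)\le M-M'$.

Now Proposition 6 applies to every subset of $S$ whose mass relative to $Y$ exceeds $M/\beta$. By repeated splitting, we partition $S$ into sets $S_i$ of masses $M_i\le M/\beta$, with $\sum_i\varphi(M_i)\le\varphi(M')$. Apply the induction hypothesis to $v$ and each $S_i$, and take the union of the subtrees. By (6), the extra cost is at most $M-M'+\varphi(M')\le\varphi(M)$. This proves the claim.

If $X$ is closed and $c(X)\le V$, then $M(X,\emptyset)\le2V$. The claim for the root gives a subtree that serves $X$ and costs at most $\varphi(2V)=4V$. □

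Finally, we consider arbitrary precedence constraints. We adapt the frequency thresholds that Chlamtáč, Makarychev and Vakilian (2023) use for red-blue set cover. There are up to $2n^3$ cells, so a cube-root bound in the number of cells would be of no use. Since the closures of the cells of one vertex are nested, we can count each vertex only once.

**PROPOSITION 8.** *For arbitrary $G$, a block tree with stretch $O(n^{1/3}\log^2n)$ and height at most 4 can be constructed in polynomial time.*

PROOF. Let $\rho=\lceil n^{1/3}\rceil$. We perform a round for each of $\sigma=V,V/2,V/4,\dots$, ending with the first round in which $m_\sigma=n\sigma/(\rho V)$ is less than 1. There are $O(\log n)$ rounds.

We maintain a set $Y$, which is initially empty. At the start of round $\sigma$, let $Z_j^\sigma$ be the largest of the nested sets $\mathrm{cl}(j,t)\setminus Y$ that costs at most $\sigma$; it is empty if there is none. Add to $Y$ each cell that lies in more than $m_\sigma$ of the $n$ sets $Z_j^\sigma$. The added cells cost at most $n\sigma/m_\sigma=\rho V$. Let $Y^*$ be the final set.

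The root of the block tree has one child, which carries $Y^*$. This node has a child $(\sigma,e)$ for each round $\sigma$ and each cell $e$ such that

$$J(\sigma,e)=\{j:e\in Z_j^\sigma\}$$

has at most $m_\sigma$ elements. The node $(\sigma,e)$ adds the cells that lie in more than $\rho\sigma/V$ of the sets $Z_j^\sigma$ with $j\in J(\sigma,e)$. These cells cost at most

$$\frac{m_\sigma\sigma}{\rho\sigma/V}=\frac{n\sigma}{\rho^2}\le\rho\sigma.$$

Each node $(\sigma,e)$ has, for every cell $e'$, a child that adds $\mathrm{cl}(e')$.

Let $X$ be closed with $c(X)\le V$. We select the node carrying $Y^*$, at cost $O(\rho V\log n)$. It remains to serve the sets $X^j\not\subseteq Y^*$.

For each such $j$, there is a round $\sigma$ in which $c(X^j\setminus Y)$ is at most $\sigma$ at the start and more than $\sigma/2$ at the end. Otherwise, the bound at the start would hold in every round, and the last round would add all of $X^j$ to $Y$. Assign $j$ to one such round, and let $W_j=X^j\setminus Y$ at the end of that round. Then $W_j\subseteq Z_j^\sigma\cap X$, and $(\sigma,e)$ is a node for each $e\in W_j$.

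Fix a round $\sigma$. Each of its sets $W_j$ costs more than $\sigma/2$ and lies in $X$. In any collection of these sets, some cell therefore belongs to a fraction of at least $\sigma/(2V)$ of them. Greedy selection gives at most $1+(2V/\sigma)\ln n$ cells that meet all these sets. Assign each $j$ of the round to one selected cell $e\in W_j$, so that $j\in J(\sigma,e)$.

For each selected $e$, take the node $(\sigma,e)$ and, for each $j$ assigned to $e$, its child that adds $X^j$. The block of this child is contained in $W_j$. By the definition of $(\sigma,e)$, each cell of $X$ lies in at most $\rho\sigma/V$ of the blocks of these children. Together they cost at most $\rho\sigma$.

The round thus contributes at most $2\rho\sigma(1+(2V/\sigma)\ln n)=O(\rho V\log n)$. Summing over the rounds completes the proof. □

Theorem 1 follows from Corollary 1 and Propositions 5, 7 and 8.

## 5. Limits to approximation

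Deadlines at widely different scales can impose independent covering requirements on the jobs that are postponed. To make this precise, we define the following *selection problem*.

We are given an acyclic directed graph whose vertices are partitioned into groups $S_1,\dots,S_m$ and a set $W$. Each arc either ends in $W$ or goes from some $S_i$ to some $S_l$ with $l>i$. Each $v\in W$ has an integral cost $w_v\ge0$, the other vertices have cost zero, and each group has a requirement $k_i\in\{1,\dots,|S_i|\}$. We seek a set $F$ of minimum cost $w(F)$ that is closed under taking successors and contains at least $k_i$ vertices of each $S_i$.

**PROPOSITION 9.** *For each objective in Theorem 2, the selection problem reduces in polynomial time to scheduling on the same graph with one isolated job added. The approximation ratio increases by a factor of at most 2.*

PROOF. Whether the optimum is zero can be decided by testing the set of all vertices that cannot reach a vertex of positive cost. We may thus assume that it is at least 1.

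Let $n$ be the number of vertices plus one. The jobs in $S_i$ have processing time $n^{m+1-i}$, and those in $W$ have processing time 1. Let $A$ be the sum of these processing times. The isolated job $0$ has $p_0=2A\,w(W)$. Put

$$d_i=p_0+A-k_in^{m+1-i}\quad(i=1,\dots,m),\qquad d_{m+1}=p_0+A.$$

These numbers increase with $i$. Job 0 has deadline $d_1$, and the jobs in $S_i$ have deadline $d_{i+1}$. We need only consider schedules without idle time.

Suppose that a schedule meets the deadlines, and let $F$ be the set of jobs after job 0. This set is closed under taking successors. The work done after time $d_i$ amounts to $k_in^{m+1-i}$, and it belongs to jobs of $F$ in $S_i\cup\dots\cup S_m\cup W$. The jobs in $S_{i+1}\cup\dots\cup S_m\cup W$ have total length less than $n^{m+1-i}$. Hence $|F\cap S_i|\ge k_i$, and $F$ is a solution to the selection problem.

Conversely, let $F$ be a solution. Schedule the vertices outside $F$, then job 0, then $F\cap S_1,\dots,F\cap S_m$, and finally $F\cap W$, each part in a topological order. At least $k_1n^m$ units of work follow job 0. For $i<m$, at least $k_{i+1}n^{m-i}$ units follow all jobs of $S_i$. All deadlines are therefore met.

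For $\sum w_jC_j$, use the costs as weights, with $w_0=0$. A schedule that meets the deadlines has value between $p_0w(F)$ and

$$p_0w(F)+A\,w(W)=p_0\big(w(F)+1/2\big).$$

This proves the claim for this objective.

For $\sum w_jT_j$ and $\sum w_jU_j$, give each $v\in W$ due date $A$ and weight $w_v$. Turn the deadlines into due dates with weight $p_0w(W)+1$. A job of $W$ is on time if it precedes job 0. Otherwise, its tardiness is between $p_0/2$ and $p_0$.

A schedule that meets the former deadlines thus has weighted tardiness between $p_0w(F)/2$ and $p_0w(F)$, and its weighted number of late jobs is $w(F)$. A schedule that misses one of them is worse than every schedule that meets them. We replace it by the schedule in which $F$ consists of all vertices. □

PROOF OF THEOREM 2. In each case, we take all $k_i=1$ and apply Proposition 9. The number of jobs is polynomial in the size of the original instance.

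(a) Given an instance of set cover with elements $1,\dots,m$, make a chain for each set. The chain has a vertex in $S_i$ for each element $i$ of the set, in increasing order, and ends in a vertex of $W$ of cost 1. The selection problem is then the set cover problem. This is NP-hard to approximate within some constant multiple of the logarithm of the instance size (Raz and Safra, 1997).

(b) In the group Steiner problem on a rooted tree, we seek a cheapest subtree that contains the root and a vertex of each of $m$ given groups. Let $W$ be the vertex set of the tree. Direct the edges towards the root, and give each nonroot vertex the cost of its outgoing edge. For each vertex $v$ of the $i$-th group, add a new vertex to $S_i$ with an arc to $v$. The result is an in-tree, and its selection problem is the given problem.

Halperin and Krauthgamer (2003) prove that, for each $\varepsilon>0$, the group Steiner problem on trees cannot be approximated within $\log^{2-\varepsilon}$ of the input size, unless NP has quasi-polynomial Las Vegas algorithms. Their reduction takes quasi-polynomial time, so it also excludes quasi-polynomial approximation algorithms.

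(c) Consider a monotone formula that is a conjunction of $m$ disjunctions of conjunctions of variables. Let $W$ be the set of variables, each of cost 1. Let $S_i$ have a vertex for each conjunction in the $i$-th disjunction, with arcs to its variables. The selection problem asks for a satisfying assignment with the fewest true variables. For each $\varepsilon>0$, this is NP-hard to approximate within $2^{\log^{1-\varepsilon}s}$, where $s$ is the size of the formula (Dinur and Safra, 2004).

In (b) and (c), constant factors and polynomial changes in size are absorbed by adjusting $\varepsilon$. □

Part (a) shows that the logarithmic ratio of Efsandiari et al. (2015) has the best possible order as a function of $n$, unless P = NP. Szyfelbein and Dereniowski (2026) also use the group Steiner problem, to prove hardness for a different covering problem with precedence constraints.

## 6. Conclusions

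Series-parallel precedence constraints admit an exact algorithm for total weighted completion time, and arbitrary minsum objectives without precedence constraints admit a constant ratio. For the combination, we have obtained ratio $O(\log^2n)$ and shown that the exponent cannot be lowered, under the assumption of Theorem 2(b). The method applies to any class of precedence graphs for which shallow block trees of small stretch can be constructed. We make no claim about its practical efficiency.

Three questions remain open. First, we do not know whether planar graphs or two-dimensional orders admit a polylogarithmic ratio in polynomial time. Second, our bounds for arbitrary precedence constraints do not match. The selection problem with one group contains the minimum $k$-union problem, for which the exponent $1/4$ in the number of sets is conjectured to be optimal (Chlamtáč, Dinitz and Makarychev, 2017). Third, our reductions use exponentially large processing times, so better ratios may be possible for polynomially bounded data.

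## References

C. AMBÜHL AND M. MASTROLILLI (2009). Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica 53*, 488-503.

K.R. BAKER, E.L. LAWLER, J.K. LENSTRA AND A.H.G. RINNOOY KAN (1983). Preemptive scheduling of a single machine to minimize maximum cost subject to release dates and precedence constraints. *Operations Research 31*, 381-386.

N. BANSAL AND K. PRUHS (2014). The geometry of scheduling. *SIAM Journal on Computing 43*, 1684-1698.

P. BISWAL, J.R. LEE AND S. RAO (2010). Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *Journal of the ACM 57*.

R.D. CARR, L.K. FLEISCHER, V.J. LEUNG AND C.A. PHILLIPS (2000). Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of SODA 2000*.

P. CHALERMSOOK, S. DAS, B. LAEKHANUKIT AND D. VAZ (2017). Beyond metric embedding: approximating group Steiner trees on bounded treewidth graphs. *Proceedings of SODA 2017*.

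M. CHEUNG, J. MESTRE, D.B. SHMOYS AND J. VERSCHAE (2017). A primal-dual approximation algorithm for min-sum single-machine scheduling problems. *SIAM Journal on Discrete Mathematics 31*, 825-838.

E. CHLAMTÁČ, M. DINITZ AND Y. MAKARYCHEV (2017). Minimizing the union: tight approximations for small set bipartite vertex expansion. *Proceedings of SODA 2017*.

E. CHLAMTÁČ, Y. MAKARYCHEV AND A. VAKILIAN (2023). *Approximating red-blue set cover and minimum monotone satisfying assignment*, arXiv:2302.00213.

I. DINUR AND S. SAFRA (2004). On the hardness of approximating label-cover. *Information Processing Letters 89*, 247-254.

H. EFSANDIARI, M. HAJIAGHAYI, J. KÖNEMANN, H. MAHINI, D. MALEC AND L. SANITÀ (2015). *Approximate deadline-scheduling with precedence constraints*, arXiv:1507.00748.

U. FEIGE, M. HAJIAGHAYI AND J.R. LEE (2008). Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing 38*, 629-657.

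N. GARG, G. KONJEVOD AND R. RAVI (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms 37*, 66-84.

F. GRANDONI, B. LAEKHANUKIT AND S. LI (2019). $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. *Proceedings of STOC 2019*.

E. HALPERIN AND R. KRAUTHGAMER (2003). Polylogarithmic inapproximability. *Proceedings of STOC 2003*.

W.A. HORN (1974). Some simple scheduling algorithms. *Naval Research Logistics Quarterly 21*, 177-185.

G. KONJEVOD, R. RAVI AND A. SRINIVASAN (2002). Approximation algorithms for the covering Steiner problem. *Random Structures and Algorithms 20*, 465-482.

T. KORHONEN AND D. LOKSHTANOV (2024). Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. *Proceedings of SODA 2024*.

M.K. KOZLOV, S.P. TARASOV AND L.G. KHACHIYAN (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady 20*, 1108-1111.

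E.L. LAWLER (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics 2*, 75-90.

T. LEIGHTON AND S. RAO (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM 46*, 787-832.

F. MARGOT, M. QUEYRANNE AND Y. WANG (2003). Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Operations Research 51*, 981-992.

J. MATOUŠEK (2014). Near-optimal separators in string graphs. *Combinatorics, Probability and Computing 23*, 135-139.

R. RAZ AND S. SAFRA (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proceedings of STOC 1997*.

A.S. SCHULZ AND J. VERSCHAE (2016). Min-sum scheduling under precedence constraints. *Proceedings of ESA 2016*.

J.B. SIDNEY (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research 23*, 283-298.

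M. SZYFELBEIN AND D. DERENIOWSKI (2026). *Precedence-constrained decision trees and coverings*, arXiv:2602.21312.

S.L. VAN DE VELDE (1990). *Dual decomposition of single-machine scheduling problems*, Report BS-R9009, Centre for Mathematics and Computer Science, Amsterdam. Revised version: *Mathematical Programming 69* (1995), 413-428.
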